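\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SSR}{\mathrm{SSR}}

\title{\bf The Uniqueness of Least Squares for Dating\\ Structural Breaks in Linear Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a structural break is small, the least-squares estimator of its date piles up at the ends of the sample. For one break and stationary regressors, Baek (2018) removes the pile-up by weighting the least-squares objective function. This study determines exactly when such a repair is possible. A consistent weighted estimator without pile-up exists if and only if there is a single break and at most one regressor with a breaking coefficient is slowly varying (an intercept, a trend, or a nearly integrated series). The reason is a uniqueness property. For two or more shifts in a mean, and for one break in the intercept and slope of a trend or cointegrating regression, consistency forces the limiting objective function to be that of least squares. With two slowly varying regressors, the impossibility extends to objective functions that are merely homogeneous in the estimated break. The obstacle disappears if the weight multiplies the likelihood instead. The resulting estimator needs no trimming, and it satisfies a finite sample bound for any given number of breaks, of any size, with arbitrary fixed regressors.
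\end{abstract}

\section{Introduction}

Economists who ask when trend growth slowed, or when a predictor of returns stopped working, usually answer by least squares (LS). The theory for large breaks covers one break (Bai 1997), several breaks (Bai and Perron 1998), broken trends (Perron and Zhu 2005), and cointegrating regressions (Kejriwal and Perron 2008). Many breaks of economic interest, however, are comparable in size to sampling error (Elliott and M\"uller 2007). The LS estimator is then attracted to the ends of the search interval, wherever the break lies (Cs\"org\H{o} and Horv\'ath 1997; Jiang, Wang, and Yu 2018; Casini and Perron 2018).

Baek (2018) addresses this problem by inserting a weight matrix into the LS objective function. The weight is small at dates that leave few observations in a regime. For a shift in the mean, the resulting estimators maximize weighted cumulative sums, whose behavior under no break and under small breaks is studied by Ferger (2001). Baek's consistency theory concerns one break and regressors with constant second moments. The same paper applies the method to return regressions with persistent predictors, and proposes an extension to multiple breaks as future work. Tayanagi and Kurozumi (2023) study the weighted objective function when two breaks are estimated one at a time, and Schwaar (2020) selects the weight for a mean shift from the data. To our knowledge, it has not been determined which objective functions other than LS can date breaks consistently in a general regression.

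This study shows that there are far fewer than the one-break theory suggests. Let $m$ be the number of breaks, and let $\ell$ be the number of slowly varying regressors, counting the intercept, whose coefficients break. We allow any positive definite weight matrix with a continuous limit, including weights tailored to the regressors. There are three findings.

First, weighting can remove the pile-up without destroying consistency if and only if $m=1$ and $\ell\le1$. In every other case, each consistent weighted estimator responds to small breaks by selecting a regime that is a vanishing fraction of the sample, with probability tending to one. For multiple mean shifts, and for breaks in the intercept and slope of a trend or cointegrating regression, the weight must converge to a constant multiple of the identity. In these models consistency alone characterizes LS.

Second, when $\ell\ge2$ it does not help to abandon quadratic forms. The impossibility holds for objective functions that are only continuous and homogeneous in the estimated break. In contrast, with stationary regressors a non-quadratic objective function does extend Baek's estimator to multiple breaks.

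Third, the pile-up can always be removed by attaching Baek's information-based weight to the likelihood. This gives an additive log-determinant penalty. We prove a finite sample bound for the penalized estimator whose constant depends on neither the sample size nor the values of the regressors.

The first two findings rest on one observation: a consistent objective function cannot increase when a fitted model is refitted at other dates. Characterizing a quadratic form by such a contraction property is in the spirit of \v{C}encov's (1982) theorem on the Fisher metric. For $\ell\ge2$ we carry a kink from one date to another by a long product of projections that loses almost no norm. That device is familiar from the work of Paszkiewicz and of Kopeck\'a and M\"uller on products of projections; see Kopeck\'a and Paszkiewicz (2015). The third finding builds on the scale-dependent penalties of D\"umbgen and Spokoiny (2001) and of Verzelen et al.\ (2020), who obtain optimal localization of mean shifts. Shen, Han, and Han (2020) give oracle inequalities for piecewise polynomials, and Fryzlewicz (2020) gives intervals of significance for arbitrary regressors. Our addition is a bound without a $\log T$ term that holds for every design.

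The rest of the paper is organized as follows. Section \ref{sec:simple} defines weighted estimators and explains the obstacle in two simple models. Section \ref{sec:general} states the classification and uniqueness theorems. Section \ref{sec:penalty} presents the penalized estimator, and Section \ref{sec:conclusion} concludes. Proofs are in the Appendices.

\section{Weighted Break Point Estimators}\label{sec:simple}

Consider a regression with a known number $m\ge1$ of breaks,
\begin{equation}\label{eq:model}
y_t=x_t'\beta+\sum_{j=1}^m z_t'\delta_j\one\{t>k_j^0\}+\varepsilon_t,\qquad t=1,\dots,T,
\end{equation}
where $x_t\in\RR^p$, $z_t=R'x_t\in\RR^q$, and $R$ has full column rank. Let $\delta=(\delta_1',\dots,\delta_m')'$ and $M=I-X(X'X)^{-1}X'$. For candidate dates $k=(k_1,\dots,k_m)$, let $Z_k$ be the $T\times mq$ matrix of the regressors $z_t\one\{t>k_j\}$. Let $\hat\delta_k$ be the coefficient in the regression of $MY$ on $MZ_k$, and put $V_T(k)=T^{-1}Z_k'MZ_k$. The LS estimator maximizes $\hat\delta_k'V_T(k)\hat\delta_k$. A weighted estimator maximizes
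\begin{equation}\label{eq:weighted}
Q_T(k)=\hat\delta_k'V_T(k)^{1/2}\,\Omega_k\,V_T(k)^{1/2}\hat\delta_k ,
\end{equation}
where $\Omega_k$ is positive definite. For $m=1$ this is the class of Baek (2018). Its leading member has $\Omega_k=V_T(k)$, so that $Q_T(k)=\norm{T^{-1}Z_k'MY}^2$.

Suppose first that $x_t=z_t=1$ and $m=2$. With $\Omega_k=V_T(k)$, the objective function is a sum of two squared cumulative sums, and both estimated dates are drawn to the same peak. A different matrix does not help, for the following reason. A single step at fraction $s$ is fitted perfectly by every pair of dates that contains $s$. If an arbitrarily small second step is to be dated correctly, whatever its sign, the first step must be an eigenvector of the weight. The weight at $(s,\tau)$ thus has the centered steps at $s$ and $\tau$ as eigenvectors. These are not orthogonal, since their covariance is $s(1-\tau)>0$. Hence the two eigenvalues agree, and the weight is the same multiple of the identity at all pairs of dates.

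Suppose next that $m=1$, $x_t=z_t=(1,t/T)'$, and $y_t=2\max\{t/T-1/2,0\}+\varepsilon_t$, so that trend growth changes at mid-sample. The detrended mean converges to $w(r)=|r-1/2|-1/4$. With $\Omega_k=V_T(k)$, the objective function at $k=[\rho T]$ converges uniformly in probability to
\[
\Big(\int_\rho^1w(r)\,dr\Big)^2+\Big(\int_\rho^1r\,w(r)\,dr\Big)^2 .
\]
Both integrals vanish at $\rho=0$ and $\rho=1$, and their only interior critical points are $1/4$ and $3/4$. There the first equals $-1/32$ and $1/32$, and the second equals $-1/384$ and $11/384$. The estimated break point therefore converges to $3/4$, although the true value is $1/2$. The trouble is that a kink is fitted almost perfectly at nearby dates, so that variation in the weight outweighs the loss of fit. This design lies outside Baek's assumptions, and the next section shows that no choice of $\Omega_k$ other than LS is consistent in it.\footnote{When $q\ge2$, there is always a vector $c\ne0$ with $z_{k+1}'c=0$, and then $Z_kc=Z_{k+1}c$. The strict finite sample inequality in Assumption 2 of Baek (2018) therefore cannot hold at both $k$ and $k+1$. We do not use that assumption, and we prove the existence part of Theorem \ref{thm:class} directly.}

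\section{Partial Breaks with Multiple Regressors}\label{sec:general}

\subsection{Assumptions and main results}

Let $\Lambda=\{\rho:0<\rho_1<\dots<\rho_m<1\}$, and let $\gap(\rho)$ be the length of the shortest of the $m+1$ intervals into which $\rho$ divides $[0,1]$. Write $\Lambda_\alpha=\{\rho\in\Lambda:\gap(\rho)\ge\alpha\}$. The true dates are $k_j^0=[\rho_j^0T]$ with $\rho^0\in\Lambda$.

\begin{assumption}\label{A:design}
\begin{enumerate}[(i)]
\item The regressors form a nonrandom triangular array, and
\[
T^{-1}\sum_{t\le rT}x_tx_t'\to H(r)=\int_0^r\Sigma(u)\,du
\]
uniformly in $r\in[0,1]$. The function $\Sigma$ is continuous, and $H(b)-H(a)$ is positive definite whenever $a<b$.
\item Let $\Sigma_z(r)=R'\Sigma(r)R$. There are an integer $\ell\le q$ and a continuous, nowhere zero function $\zeta:[0,1]\to\RR^\ell$ such that the null space of $\Sigma_z(r)$ is $\{(a',0')':a\in\RR^\ell,\ \zeta(r)'a=0\}$. We also allow $\ell=0$, meaning that the null space is trivial.
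\item The errors are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{enumerate}
\end{assumption}

Part (ii) describes a vector $z_t$ whose first $\ell$ entries behave like $\zeta(t/T)$ and whose remaining entries are stationary with a nonsingular covariance matrix. Thus $\ell\le1$ exactly when $\Sigma_z(r)$ is nonsingular for all $r$. Baek's setting has constant $\Sigma$, and hence $\ell\le1$. A linear trend has $\zeta(r)=(1,r)'$. An intercept together with scaled integrated or local-to-unity regressors, not cointegrated among themselves, has $\zeta(r)=(1,U(r)')'$ for a Brownian or Ornstein--Uhlenbeck path $U$. Random regressors that are independent of the errors are covered by passing to an almost surely convergent version and conditioning on it.

We consider a class of estimators that is wider than (\ref{eq:weighted}):
\begin{equation}\label{eq:scalefree}
\hat k\in\argmax_k Q_T(k),\qquad Q_T(k)=F_T(k/T,\hat\delta_k),\qquad\hat\rho=\hat k/T .
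\end{equation}

\begin{assumption}\label{A:objective}
\begin{enumerate}[(i)]
\item The possibly random function $F_T$ and a nonrandom function $F$ on $\Lambda\times\RR^{mq}$ are positively homogeneous of degree two in their second argument. The function $F$ is continuous, is positive for $\delta\ne0$, and does not depend on the true parameters.
\item For each $\alpha>0$, $F_T(k/T,\delta)-F(k/T,\delta)\to_p0$ uniformly over $k/T\in\Lambda_\alpha$ and $\norm\delta=1$, both under fixed breaks and under breaks of order $T^{-1/2}$.
\item For each $\alpha>0$ and all large $T$, the search set contains every $k$ with $k/T\in\Lambda_\alpha$.
\end{enumerate}
\end{assumption}

We call such an estimator \emph{scale-free}. We call it \emph{weighted} if $F$ is quadratic in $\delta$. In that case
\[
F(\rho,\delta)=\delta'V(\rho)^{1/2}\,\bar\Omega(\rho)\,V(\rho)^{1/2}\delta,\qquad V(\rho)=\lim_{T\to\infty}V_T([\rho T]),
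\]
and $\bar\Omega$ is the limit of the weight matrix. No differentiability is assumed, and $F$ may depend in any way on the path $\Sigma(\cdot)$. Part (iii) allows no trimming or vanishing trimming.

An estimator is \emph{consistent} if $\hat\rho\to_p\rho^0$ for every $\rho^0\in\Lambda$ and all fixed nonzero $\delta_1,\dots,\delta_m$. To describe small breaks, let $\delta=T^{-1/2}d$. An estimator is \emph{tight} if, for every $\rho^0$ and $d$,
\[
\lim_{\alpha\to0}\limsup_{T\to\infty}P\{\gap(\hat\rho)<\alpha\}=0 .
\]
It \emph{collapses} if $\gap(\hat\rho)\to_p0$ for every $\rho^0$ and $d$. When $m=1$, tightness means that no limiting mass reaches the ends of the sample, and collapse means that all of it does.

\begin{theorem}\label{thm:class}
Suppose that Assumption \ref{A:design} holds.
\begin{enumerate}[(i)]
\item A consistent and tight weighted estimator exists if and only if $m=1$ and $\ell\le1$. In every other case, every consistent weighted estimator collapses.
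\item If $\ell\ge2$, every consistent scale-free estimator collapses.
\item If $\Sigma$ is constant, a consistent and tight scale-free estimator exists for every $m$.
\end{enumerate}
\end{theorem}

When $m=1$ and $\ell\le1$, the weight $\{\rho(1-\rho)\}^\gamma I_q$ works for a small $\gamma>0$ that depends on the design. The estimator in part (iii) maximizes the $L^\nu$ norm of the centered path of fitted coefficients, with $1<\nu<2$. For mean shifts its objective function is equivalent to $\sum_jn_j|\bar y_j-\bar y|^\nu$, where $n_j$ and $\bar y_j$ are the length and mean of regime $j$. The value $\nu=2$ gives LS, and $\nu=1$ with $m=1$ gives Baek's estimator.

The next result says what a consistent weight must look like.

\begin{theorem}\label{thm:unique}
Suppose that Assumption \ref{A:design} holds and that a weighted estimator is consistent.
\begin{enumerate}[(i)]
\item If $m\ge2$, the eigenvalues of $\bar\Omega(\rho)$ do not depend on $\rho$.
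\item If $m\ge2$ and $q=1$, or if $m\ge1$ and $\ell=q\ge2$, there is a constant $c>0$ such that $\bar\Omega(\rho)=cI$ for all $\rho\in\Lambda$.
\end{enumerate}
\end{theorem}

Consistency is required only for the design at hand, not uniformly over a class of designs. If the conclusion fails, the proof shows that the estimator is inconsistent on a nonempty open set of values of $(\rho^0,\delta)$.\footnote{Fixed trimming does not avoid these results. Suppose that, for each $\alpha$, the maximizer $\hat\rho_\alpha$ of $Q_T$ over $\Lambda_\alpha$ is consistent when $\gap(\rho^0)>\alpha$. The same proofs give Theorem \ref{thm:unique}, and in the cases of collapse they give $\lim_{\alpha\to0}\limsup_TP\{\gap(\hat\rho_\alpha)\ge\epsilon\}=0$ for every $\epsilon>0$.}

\subsection{The contraction property}

Let $\mathcal H$ be the Hilbert space of coefficient paths $f:[0,1]\to\RR^p$ with inner product $\ip fg=\int_0^1f(r)'\Sigma(r)g(r)\,dr$, where paths at distance zero are identified. Let $\cM$ be the projection onto the orthogonal complement of the constant paths. For $s\in(0,1)$ and $\rho\in\Lambda$, define
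\[
e_sa=\cM(Ra\one_{(s,1]})\quad(a\in\RR^q),\qquad e_\rho\delta=\sum_{j=1}^me_{\rho_j}\delta_j .
\]
Let $S_s$ and $S_\rho$ be the ranges of these maps, with orthogonal projections $P_s$ and $P_\rho$. Applying $P_\rho$ is the population version of refitting the model at the dates $\rho$.

By Assumption \ref{A:design}(i), a step function has norm zero only if it vanishes. Hence $e_\rho$ is injective, $V(\rho)=e_\rho^*e_\rho$ is positive definite, and $S_\rho\cap S_{\rho^*}$ is the sum of the spaces $S_s$ over the dates common to $\rho$ and $\rho^*$. We write $s\in\rho$ if $s$ is one of the dates in $\rho$, and we transfer the objective function to $S_\rho$ by setting
\[
N_\rho(e_\rho\delta)=F(\rho,\delta).
\]
For LS, $N_\rho(v)=\norm v^2$. For a weighted estimator, $N_\rho(v)=\ip v{A_\rho v}$, where $A_\rho$ is a self-adjoint operator on $S_\rho$ with the same eigenvalues as $\bar\Omega(\rho)$.

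\begin{lemma}\label{lem:contraction}
Under Assumption \ref{A:design}, every consistent scale-free estimator satisfies
\begin{equation}\label{eq:contraction}
N_{\rho^*}(P_{\rho^*}v)\le N_\rho(v)\qquad\text{for all }\rho,\rho^*\in\Lambda\text{ and }v\in S_\rho .
\end{equation}
\end{lemma}

The inequality can be iterated along any sequence of refits. Let $K_s=\{e_sa:\Sigma_z(s)a=0\}$, with orthogonal projection $\Pi_s$. This is the space of \emph{kinks} at $s$, that is, of breaks that leave the regression function continuous. Its dimension is $\ell-1$ when $\ell\ge1$. We show that repeated refitting can move a kink to any other date with almost no loss of norm. This leads to the following bound.

\begin{theorem}\label{thm:kink}
Suppose that Assumption \ref{A:design} holds with $\ell\ge2$ and that a scale-free estimator is consistent. There is a constant $\kappa>0$ such that
\[
N_\rho(v)\ge\kappa\norm{\Pi_sv}^2\qquad\text{for all }\rho\in\Lambda,\ v\in S_\rho,\text{ and }s\in(0,1).
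\]
\end{theorem}

The constant does not depend on $s$. A consistent objective function therefore cannot discount kinks near the ends of the sample, which is where noise produces arbitrarily large spurious ones. See Appendix A for the proofs of Lemma \ref{lem:contraction} and Theorems \ref{thm:class}--\ref{thm:kink}.

\section{A Break Point Estimator for Arbitrary Regressors}\label{sec:penalty}

Theorem \ref{thm:class} shows that a general repair of the objective function has to give up homogeneity. It can do so by comparing the fit with the noise level. For an interval $I$ of observations with regressor matrix $X_I$, define its share of information by
\[
h(I)=\Big\{\frac{\det(X_I'X_I)}{\det(X'X)}\Big\}^{1/p}\in[0,1].
\]
Let $I_0,\dots,I_m$ be the regimes defined by $k$, and let $\SSR(k)$ be the sum of squared residuals from the regression of $Y$ on $(X,Z_k)$. For a multiplier $\hat\lambda>0$, the estimator is
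\begin{equation}\label{eq:penalized}
\tilde k\in\argmin_k\{\SSR(k)+\hat\lambda L(k)\},\qquad L(k)=\sum_{j=0}^m\log\frac1{h(I_j)} .
\end{equation}
The minimum is over all $k$ with $L(k)<\infty$, so there is no trimming.

For one mean shift, $e^{-L(k)}=(k/T)(1-k/T)$ is Baek's weight. In (\ref{eq:penalized}) a power of this weight multiplies the Gaussian likelihood, as in the penalized likelihood of Firth (1993), and in line with Baek's reading of the weight as a prior. The penalty is additive over regimes, so the usual dynamic program computes $\tilde k$ when all coefficients break.

\begin{assumption}\label{A:subG}
The matrix $X$ is nonrandom with full column rank, and $E\exp(a'\varepsilon)\le\exp(\sigma^2\norm a^2/2)$ for all $a\in\RR^T$.
\end{assumption}

This allows heteroskedastic and serially correlated Gaussian errors, with $\sigma^2$ a bound on the largest eigenvalue of their covariance matrix. Let $D(k)$ be the Euclidean distance from $EY$ to the column space of $(X,Z_k)$. It measures the error in the dates by the fit that they lose.

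\begin{theorem}\label{thm:penalty}
Let $2<\lambda_1\le\lambda_2$; if $m=1$, it suffices that $0<\lambda_1\le\lambda_2$. There is a constant $C$, depending only on $(p,m,\lambda_1,\lambda_2)$, with the following property. In model (\ref{eq:model}), under Assumption \ref{A:subG} and $L(k^0)<\infty$, for every $u>0$ we have with probability at least $1-e^{-u}$ that
\[
\sigma^{-2}D(\tilde k)^2+L(\tilde k)\le C\{1+L(k^0)+u\}
\]
simultaneously for all $\hat\lambda\in[\lambda_1\sigma^2,\lambda_2\sigma^2]$.
\end{theorem}

When $L(k^0)$ is bounded, the theorem gives $D(\tilde k)=O_p(\sigma)$. No method can consistently rule out dates at this distance. Indeed, under i.i.d.\ Gaussian errors, the model with dates $k$ contains a distribution whose total variation distance from the truth is $2\Phi\{D(k)/(2\sigma)\}-1$, where $\Phi$ is the standard normal distribution function.

To pass to calendar time, let $n$ be at most the length of the shortest true regime. If every date in $k$ is at least $n$ away from $k_j^0$, then
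\begin{equation}\label{eq:calendar}
D(k)^2\ge\min_{b\in\RR^p}\sum_{t=k_j^0-n+1}^{k_j^0+n}\big(z_t'\delta_j\one\{t>k_j^0\}-x_t'b\big)^2 ,
\end{equation}
because these observations lie in a single fitted regime. The right side is $n\delta_j^2/2$ for a mean shift, and it grows like $n^3$ for a kink in a linear trend. It does not involve the sizes of the other breaks.

\begin{corollary}\label{cor:penalty}
Suppose that Assumptions \ref{A:design}(i) and \ref{A:subG} hold with fixed $\sigma$ and $\rho^0$, and that $\hat\lambda$ lies in the range of Theorem \ref{thm:penalty} with probability tending to one.
\begin{enumerate}[(i)]
\item The estimator $\tilde k/T$ is tight along every sequence of break sizes.
\item If $T\norm{\delta_j}^2\to\infty$ for all $j$, then $\tilde k/T\to_p\rho^0$. Moreover, for $0<\alpha<\gap(\rho^0)$,
\[
\SSR(\tilde k)=\min_{k/T\in\Lambda_\alpha}\SSR(k)+o_p(1).
\]
\end{enumerate}
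\end{corollary}

Thus the penalty removes the pile-up under small breaks, and under large breaks the estimator solves the LS problem up to a negligible error. With i.i.d.\ Gaussian errors one may take $\hat\lambda=3\hat\sigma^2$, where $\hat\sigma^2=T^{-1}\min_k\SSR(k)$.\footnote{The difference $\norm\varepsilon^2-\min_k\SSR(k)$ is nonnegative. It is at most the largest squared projection of $\varepsilon$ on the column space of $(X,Z_k,EY)$, which is $O_p(\log T)$ by a union bound over $k$. Hence $\hat\sigma^2\to_p\sigma^2$ for every design and break size.}

The constant 2 cannot be lowered. Take $x_t=z_t=1$, $m=2$, i.i.d.\ Gaussian errors, small breaks, and $\hat\lambda=\lambda\sigma^2$ with $\lambda<2$. Isolating the observation in the middle third of the sample that is farthest from $\bar y$ lowers $Y'MY$ by at least $\{2+o_p(1)\}\sigma^2\log T$. It costs a penalty of $\lambda\sigma^2\log T+O(1)$. On $\Lambda_\alpha$ the reduction is $O_p(1)$, so the estimator collapses.

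\section{Conclusion}\label{sec:conclusion}

Weighting the LS objective function removes the boundary pile-up only for a single break with at most one slowly varying regressor. For multiple mean shifts, and for breaks in the intercept and slope of trend and cointegrating regressions, LS is the only consistent weighted objective function in the limit. With two slowly varying regressors, no scale-free objective function escapes the pile-up. Weighting the likelihood removes it in all of these models.

The impossibility results concern estimators that maximize one objective function over all dates jointly. They do not cover sequential procedures, Laplace-type estimators, or weights whose limit depends on the true parameters. Lagged dependent variables are not covered either. The classification of weighted estimators under Assumption \ref{A:design} is complete. For non-quadratic objective functions one case remains open, namely $m\ge2$ and $\ell\le1$ with nonconstant $\Sigma$.

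\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Baek, Y. (2018). Estimation of a structural break point in linear regression models. arXiv:1811.03720.

Bai, J. (1997). Estimation of a change point in multiple regression models. \emph{Review of Economics and Statistics} 79, 551--563.

Bai, J. and P. Perron (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica} 66, 47--78.

Casini, A. and P. Perron (2018). Continuous record asymptotics for change-points models. arXiv:1803.10881.

\v{C}encov, N. N. (1982). \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society.

Cs\"org\H{o}, M. and L. Horv\'ath (1997). \emph{Limit Theorems in Change-Point Analysis}. Wiley.

D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.

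Elliott, G. and U. K. M\"uller (2007). Confidence sets for the date of a single break in linear time series regressions. \emph{Journal of Econometrics} 141, 1196--1218.

Ferger, D. (2001). Analysis of change-point estimators under the null hypothesis. \emph{Bernoulli} 7, 487--506.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 27--38.

Fryzlewicz, P. (2020). Narrowest Significance Pursuit: inference for multiple change-points in linear models. arXiv:2009.05431.

Jiang, L., X. Wang, and J. Yu (2018). New distribution theory for the estimation of structural break point in mean. \emph{Journal of Econometrics} 205, 156--176.

Kejriwal, M. and P. Perron (2008). The limit distribution of the estimates in cointegrated regression models with multiple structural changes. \emph{Journal of Econometrics} 146, 59--73.

Kopeck\'a, E. and A. Paszkiewicz (2015). Strange products of projections. arXiv:1508.05029.

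Perron, P. and X. Zhu (2005). Structural breaks with deterministic and stochastic trends. \emph{Journal of Econometrics} 129, 65--119.

Schwaar, S. (2020). A data-driven change-point estimator. arXiv:2010.12449.

Shen, Y., Q. Han, and F. Han (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

Tayanagi, T. and E. Kurozumi (2023). Change-point estimators with the weighted objective function when estimating breaks one at a time. Discussion Paper 2023-04, Graduate School of Economics, Hitotsubashi University.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2020). Optimal change-point detection and localization. arXiv:2010.11470.

von Neumann, J. (1949). On rings of operators. Reduction theory. \emph{Annals of Mathematics} 50, 401--485.
\par
\endgroup

\section*{Appendix A}
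\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}

The letters $c$ and $C$ denote positive constants that may change from line to line. We first record the limits of the objective function. Assumption \ref{A:design}(i) implies $\max_t\norm{x_t}^2=o(T)$. The Lindeberg functional central limit theorem therefore gives $T^{-1/2}\sum_{t\le rT}x_t\varepsilon_t\Rightarrow\sigma W(r)$, where $W$ is a continuous Gaussian martingale with variance $H(r)$. Put $\xi(f)=\int f'dW$, so that $E\xi(f)\xi(g)=\ip fg$. Let $P_\rho\xi$ be the element of $S_\rho$ that represents the restriction of $\xi$ to $S_\rho$. We have
\begin{equation}\label{eq:deltahat}
\hat\delta_k=V_T(k)^{-1}\big(T^{-1}Z_k'MZ_{k^0}\delta+T^{-1}Z_k'M\varepsilon\big).
\end{equation}
By Assumption \ref{A:objective}, the following limits hold in the uniform norm on each $\Lambda_\alpha$. For fixed $\delta$ and $v_0=e_{\rho^0}\delta$,
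\begin{equation}\label{eq:fixedlimit}
Q_T([\rho T])\to_pN_\rho(P_\rho v_0).
\end{equation}
For $\delta=T^{-1/2}d$ and $v_0=e_{\rho^0}d$, homogeneity gives
\begin{equation}\label{eq:locallimit}
TQ_T([\rho T])\Rightarrow\cQ(\rho):=N_\rho(P_\rho v_0+\sigma P_\rho\xi).
\end{equation}
Both limits are continuous on $\Lambda$.

We also need some facts about single dates. Let $\bar H(r)=H(1)-H(r)$. For $s\le\tau$,
\begin{equation}\label{eq:gram}
\ip{e_sa}{e_\tau b}=a'R'H(s)H(1)^{-1}\bar H(\tau)Rb .
\end{equation}
Put $V_s=e_s^*e_s$ and $\Gamma_{\tau s}=V_\tau^{-1}e_\tau^*e_s$, so that $P_\tau e_s=e_\tau\Gamma_{\tau s}$. By (\ref{eq:gram}), as $h\downarrow0$ and locally uniformly in $s$,
\begin{equation}\label{eq:expansion}
\Gamma_{s\pm h,s}=I-hJ_s^\pm+o(h),
\end{equation}
where
\[
J_s^+=V_s^{-1}R'\bar H(s)H(1)^{-1}\Sigma(s)R,\qquad J_s^-=V_s^{-1}R'H(s)H(1)^{-1}\Sigma(s)R .
\]
Their sum is $J_s=V_s^{-1}\Sigma_z(s)$. If $\Sigma_z(s)a=0$, then $\Sigma(s)Ra=0$, and so $J_s^\pm a=0$.

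Finally, if $f$ vanishes outside $[r_1,r_2]$, the Cauchy--Schwarz inequality bounds its projection on the constants and gives
\begin{equation}\label{eq:support}
\norm{\cM f}^2\ge\big(1-\lambda_{\max}[H(1)^{-1}\{H(r_2)-H(r_1)\}]\big)\norm f^2 .
\end{equation}
The factor is positive unless $[r_1,r_2]=[0,1]$.

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:contraction}}
\begin{proof}
Suppose that (\ref{eq:contraction}) fails at $v=e_\rho\delta$. By continuity it fails on an open set of $(\rho,\delta)$, so we may assume that every $\delta_j\ne0$. Take $(\rho,\delta)$ as the true parameter. The limit in (\ref{eq:fixedlimit}) is then larger at $\rho^*$ than its maximum over a small closed neighborhood of $\rho$. Hence $\hat\rho$ lies outside that neighborhood with probability tending to one, which contradicts consistency.
\end{proof}

The next lemma reduces several breaks to one.

\begin{lemma}\label{lem:reduction}
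Suppose that (\ref{eq:contraction}) holds. For $v\in S_s$, the number $N_s(v):=N_\rho(v)$ is the same for all $\rho$ that contain $s$, and $N_s(e_sa)$ is continuous in $(s,a)$. Moreover, for every $\tau\in(0,1)$,
\begin{equation}\label{eq:single}
N_\tau(P_\tau v)\le N_\rho(v)\quad(v\in S_\rho),\qquad N_\tau(P_\tau v)\le N_s(v)\quad(v\in S_s).
\end{equation}
\end{lemma}

\begin{proof}
There is nothing to prove if $m=1$, so let $m\ge2$. If $v\in S_\rho\cap S_{\rho^*}$, applying (\ref{eq:contraction}) in both directions gives $N_\rho(v)=N_{\rho^*}(v)$. Continuity is inherited from $F$.

Choose $\rho^*$ and $\rho^{**}$ whose only common date is $\tau$. Alternating projections onto two closed subspaces converge to the projection onto their intersection (von Neumann 1949). Hence $v_n=(P_{\rho^*}P_{\rho^{**}})^nv\to P_\tau v$. By (\ref{eq:contraction}), $N_{\rho^*}(v_n)\le N_\rho(v)$ for $n\ge1$. Letting $n\to\infty$ proves the first inequality, and the second is a special case.
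\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:unique}}
\begin{proof}
(i) Let $A_s$ be the self-adjoint operator of the quadratic form $N_s$ on $S_s$. Fix $\rho$, a date $s\in\rho$, and $v\in S_s$. Choose $\rho^*$ that shares only the date $s$ with $\rho$. The quadratic form $N_\rho(\cdot)-N_{\rho^*}(P_{\rho^*}\cdot)$ is nonnegative on $S_\rho$ and vanishes at $v$. Thus $v$ lies in its kernel. This, and the same argument with the roles exchanged, give
\[
A_\rho v=P_\rho A_{\rho^*}v,\qquad A_{\rho^*}v=P_{\rho^*}A_\rho v .
\]
Each of the two vectors is an orthogonal projection of the other, so they are equal. They therefore lie in $S_\rho\cap S_{\rho^*}=S_s$. It follows that $A_\rho$ leaves $S_s$ invariant and equals $A_s$ there. Being self-adjoint, $A_\rho$ commutes with $P_s$ on $S_\rho$.

Given $s\ne\tau$, choose $\rho$ that contains both. For $v\in S_s$,
\[
P_\tau A_sv=P_\tau A_\rho v=A_\rho P_\tau v=A_\tau P_\tau v .
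\]
By (\ref{eq:expansion}), $P_\tau:S_s\to S_\tau$ is invertible when $\tau$ is near $s$. The characteristic polynomial of $A_s$ is thus locally constant in $s$, and hence constant. Since $S_\rho$ is the direct sum of the $S_{\rho_j}$, the characteristic polynomial of $A_\rho$ is its $m$th power.

(ii) If $m\ge2$ and $q=1$, this polynomial has a single root, and the claim follows. Now let $\ell=q\ge2$. It suffices to show that $A_s=cI$ for all $s$, because $A_\rho$ equals $A_s$ on $S_s$ for each $s\in\rho$.

Write $N_s(e_sa)=a'B_sa$ with $B_s$ symmetric, and identify $A_s$ with its matrix $V_s^{-1}B_s$. Inequality (\ref{eq:single}) reads
\begin{equation}\label{eq:matrixineq}
\Gamma_{\tau s}'B_\tau\Gamma_{\tau s}\le B_s .
\end{equation}
With (\ref{eq:expansion}), this gives $B_\tau\le B_s+C|\tau-s|I$ locally, and the same with $s$ and $\tau$ exchanged. So $B_s$ and $A_s$ are locally Lipschitz. At a point where $B$ is differentiable, (\ref{eq:matrixineq}) gives
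\[
\Delta_\pm:=\mp\dot B+BJ^\pm+(J^\pm)'B\ge0 .
\]
Let $\zeta(s)'a=0$, so that $J^\pm a=0$. The two numbers $a'\Delta_\pm a=\mp a'\dot Ba$ are nonnegative, so both are zero. Since $\Delta_\pm\ge0$, we obtain $\Delta_\pm a=0$, that is,
\begin{equation}\label{eq:Bdot}
\dot Ba=(J^+)'Ba=-(J^-)'Ba .
\end{equation}
Hence $0=J'Ba=\Sigma_zAa$, so $A$ maps $\zeta^\perp$ into itself. The LS matrix $B=V$ also satisfies (\ref{eq:matrixineq}), and hence (\ref{eq:Bdot}). Applying this to the vector $Aa\in\zeta^\perp$ gives $\dot VAa=(J^+)'VAa=\dot Ba$. Since $\dot B=\dot VA+V\dot A$, we conclude that
\begin{equation}\label{eq:Adot}
\dot A_sa=0\quad\text{for almost every $s$ and all }a\in\zeta(s)^\perp .
\end{equation}
By continuity, the invariance of $\zeta(s)^\perp$ holds at every $s$. Equivalently, $\zeta(s)'A_s=c(s)\zeta(s)'$ for a continuous function $c$.

Suppose that some $A_{s_0}$ has an eigenvalue other than $c(s_0)$. Take a small circle around it that excludes the other eigenvalues. For $s$ near $s_0$, define the spectral projection
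\[
E_s=\frac1{2\pi i}\oint(wI-A_s)^{-1}dw .
\]
It is Lipschitz in $s$ and has constant positive rank. Since $c(s)$ lies outside the circle, $\zeta(s)'E_s=0$. By (\ref{eq:Adot}), $\dot AE=0$ almost everywhere. Because $E$ commutes with the resolvent,
\[
\dot EE=\frac1{2\pi i}\oint(wI-A)^{-1}\dot AE\,(wI-A)^{-1}dw=0 .
\]
Differentiating $E^2=E$ now gives $\dot E=E\dot E$. If $b'E_{s_0}=0$, the row vector $y_s=b'E_s$ solves $\dot y=y\dot E$ with $y_{s_0}=0$, so it vanishes identically. The range of $E_s$ is therefore constant near $s_0$. A nonzero vector $a$ in this range satisfies $\zeta(s)'a=0$, and hence $a'\Sigma_z(s)a=0$, on an interval. This contradicts Assumption \ref{A:design}(i).

Thus $c(s)$ is the only eigenvalue of the self-adjoint operator $A_s$, and $A_s=c(s)I$. Since $\zeta(s)^\perp\ne\{0\}$, (\ref{eq:Adot}) shows that the locally Lipschitz function $c$ is constant.
\end{proof}

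\bigskip\noindent\textbf{Proof of Theorem \ref{thm:kink}}
\begin{proof}
\emph{Step 1: projecting onto kinks does not increase the objective function.} By (\ref{eq:expansion}), the operator $P_sP_{s+h}$ on $S_s$ has matrix $I-hJ_s+o(h)$. For fixed $\vartheta>0$, its $[\vartheta/h]$th power converges to $\exp(-\vartheta J_s)$ as $h\downarrow0$. The matrix $J_s=V_s^{-1}\Sigma_z(s)$ represents a nonnegative self-adjoint operator on $S_s$ with kernel $K_s$. Hence $\exp(-\vartheta J_s)$ converges to the matrix of $\Pi_s$ as $\vartheta\to\infty$. By (\ref{eq:single}) and continuity, $N_s(\Pi_sv)\le N_s(v)$ on $S_s$. Since $\Pi_\tau=\Pi_\tau P_\tau$, a further use of (\ref{eq:single}) gives, for all $\tau$,
\begin{equation}\label{eq:kinkcontraction}
N_\tau(\Pi_\tau v)\le N_\rho(v)\quad(v\in S_\rho),\qquad N_\tau(\Pi_\tau v)\le N_s(v)\quad(v\in S_s).
\end{equation}
Define $\kappa(s)=\min\{N_s(v):v\in K_s,\ \norm v=1\}>0$. By (\ref{eq:kinkcontraction}) and homogeneity, the theorem follows once we show that $\kappa$ is constant.

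\emph{Step 2: one move.} Normalize $\norm{\zeta(r)}=1$, and identify $a\in\RR^\ell$ with $(a',0')'\in\RR^q$. Let $\tilde V_r$ be the leading $\ell\times\ell$ block of $V_r$, and put
\[
b(r)=\frac{\tilde V_r^{-1}\zeta(r)}{\zeta(r)'\tilde V_r^{-1}\zeta(r)} .
\]
Then $\zeta(r)'b(r)=1$ and $e_rb(r)\perp K_r$, so $\Pi_re_ra=e_r\{a-(\zeta(r)'a)b(r)\}$.

Fix a compact subinterval of $(0,1)$. The constants below depend only on it and on the design. Let $s\ne\tau$ lie in this interval, close enough that $1/2\le\zeta(\tau)'b(r)\le3/2$ for all $r$ between them. Let $\omega$ be the oscillation of $\zeta$ between $s$ and $\tau$.

Consider points $r$ and $r_+$ between $s$ and $\tau$, and a kink $v=e_ra\in K_r$ with $\norm v\le1$, so that $\norm a\le C$. By (\ref{eq:expansion}), $\Pi_{r_+}v=e_{r_+}a_+$ with
\begin{equation}\label{eq:move}
a_+=a-\{\zeta(r_+)'a\}\,b(r_+)+O(|r_+-r|).
\end{equation}
For $u$ between $r$ and $r_+$, the vector $a-\{\zeta(u)'a\}\zeta(u)$ lies in the null space of $\Sigma_z(u)$. Since $\zeta(r)'a=0$, it follows that $a'\Sigma_z(u)a\le C\{\zeta(u)'a\}^2\le C\omega^2$. Therefore $\norm{e_ra-e_{r_+}a}^2\le C\omega^2|r_+-r|$. The loss of squared norm in the move is the squared distance from $v$ to $K_{r_+}$, and so
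\begin{equation}\label{eq:loss}
\norm v^2-\norm{\Pi_{r_+}v}^2\le C\omega^2|r_+-r|+C\{\zeta(r_+)'a\}^2 .
\end{equation}

\emph{Step 3: a sequence of moves.} Because $\zeta$ may be as rough as a Brownian path, the moves have to be chosen adaptively. Fix $\eta\in(0,1)$. Start at $r=s$ with a unit vector in $K_s$ that attains $\kappa(s)$. When the current vector is $e_ra\in K_r$, put $\phi=\zeta(\tau)'a$.

If $|\phi|\le2\eta$, apply $\Pi_\tau$ and stop. Otherwise, the continuous function $u\mapsto\zeta(u)'a$ equals $0$ at $r$ and $\phi$ at $\tau$. Choose $r_+$ strictly between them with $\zeta(r_+)'a=\eta\sgn\phi$, apply $\Pi_{r_+}$, and continue from $r_+$. By (\ref{eq:move}), the new value $\phi_+$ satisfies
\[
|\phi_+|\le|\phi|-\eta/2+C|r_+-r| .
\]
The dates move monotonically from $s$ toward $\tau$, so the distances $|r_+-r|$ sum to at most $|\tau-s|$. The procedure therefore stops after at most $C/\eta$ moves. By (\ref{eq:loss}), it ends at a vector $w\in K_\tau$ with
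\[
\norm w^2\ge1-C\omega^2|\tau-s|-C\eta .
\]
By (\ref{eq:kinkcontraction}), $\kappa(\tau)\norm w^2\le N_\tau(w)\le\kappa(s)$. Letting $\eta\to0$ gives
\[
\kappa(\tau)\,(1-C\omega^2|\tau-s|)\le\kappa(s).
\]
The same holds with $s$ and $\tau$ exchanged, and $\omega\to0$ as $\tau\to s$. Hence $\log\kappa$ has derivative zero at every point, and $\kappa$ is constant.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:class}}
\begin{proof}
\emph{Step 1: collapse.} Consider a consistent estimator that is either weighted with $m\ge2$, or scale-free with $\ell\ge2$. For each $s$, choose a unit vector $w_s\in S_s$, taking it in $K_s$ in the second case. By Theorem \ref{thm:unique}(i) or Theorem \ref{thm:kink}, there is $c>0$ such that $N_\rho(v)\ge c\ip v{w_s}^2$ for all $\rho$, $s\in\rho$, and $v\in S_\rho$. Consequently
\begin{equation}\label{eq:lower}
\cQ(\rho)\ge c\{\ip{v_0}{w_s}+\sigma\xi(w_s)\}^2\qquad\text{whenever }s\in\rho .
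\end{equation}

We can write $w_s=\cM f_s$ with $f_s$ supported on $[0,s]$, and (\ref{eq:support}) gives $\norm{f_s}\le C$ for $s\le1/2$. For fixed $g\in\mathcal H$, $|\ip{w_s}g|\le C\norm{(\cM g)\one_{[0,s]}}\to0$ as $s\to0$. We may therefore choose $s_1,s_2,\dots$ so that each $w_{s_n}$ is at distance at least $1/2$ from the span of its predecessors. Given the preceding variables, $\xi(w_{s_n})$ is then normal with standard deviation at least $1/2$.

Choose $\rho^n\in\Lambda$ that contains $s_n$. By (\ref{eq:lower}), for every $b>0$,
\[
P\Big\{\max_{n\le n_0}\cQ(\rho^n)\le cb^2\Big\}\le\{2\Phi(2b/\sigma)-1\}^{n_0}\to0\qquad(n_0\to\infty).
\]
By (\ref{eq:locallimit}) and the portmanteau theorem, for every $\alpha$ and $n_0$,
\[
\limsup_{T\to\infty}P(\hat\rho\in\Lambda_\alpha)\le P\Big\{\max_{n\le n_0}\cQ(\rho^n)\le\max_{\Lambda_\alpha}\cQ\Big\}.
\]
Since $\max_{\Lambda_\alpha}\cQ$ is finite, the right side tends to zero as $n_0\to\infty$. This proves (ii) and the negative part of (i).

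\emph{Step 2: a criterion for existence.} Take $F_T=F$, and realize the partial sums of $x_t\varepsilon_t$ on a space where they converge uniformly almost surely. By (\ref{eq:deltahat}), for each fixed $\alpha$ the errors in (\ref{eq:fixedlimit}) and (\ref{eq:locallimit}) tend to zero in probability. They do so uniformly over $\rho\in\Lambda_\alpha$, $\rho^0\in\Lambda$, and $\norm\delta,\norm d\le1/\alpha$. A diagonal argument gives a sequence $\alpha_T\to0$, not depending on the true dates or coefficients, for which this remains true with $\alpha=\alpha_T$. The maximizer over $\Lambda_{\alpha_T}$ is then consistent and tight if the following two conditions hold.
\begin{enumerate}[(a)]
\item When all $\delta_j\ne0$, the supremum of $N_\rho(P_\rho v_0)$ outside any neighborhood of $\rho^0$ is less than $N_{\rho^0}(v_0)$.
\item Almost surely, $\lim_{\alpha\to0}\sup_{\gap(\rho)<\alpha}\cQ(\rho)<\sup_\Lambda\cQ$.
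\end{enumerate}

\emph{Step 3: existence when $m=1$ and $\ell\le1$.} Here $\Sigma_z(r)\ge cI$ on $[0,1]$. Since $e_sa=-\cM(Ra\one_{[0,s]})=\cM(Ra\one_{(s,1]})$, inequality (\ref{eq:support}) gives
\[
c\,s(1-s)\norm a^2\le\norm{e_sa}^2\le C\,s(1-s)\norm a^2 .
\]
For $s<\tau$, let $\chi$ be the cosine of the smallest angle between $S_s$ and $S_\tau$, and put
\[
\Delta=\int_s^\tau\frac{dr}{r(1-r)}=\log\frac{\tau(1-s)}{s(1-\tau)} .
\]
By (\ref{eq:gram}), $|\ip{e_sa}{e_\tau b}|\le Cs(1-\tau)\norm a\norm b$. Thus $\chi^2\le Ce^{-\Delta}$, and $\chi^2\le e^{-\Delta/2}$ for all $\Delta$ above some $\Delta_0$.

Suppose that $\Delta\le\Delta_0$ and $s\le1/2$. Then $\tau$ is bounded away from one and $\tau\le e^{\Delta_0}s$. By (\ref{eq:support}), for all $a$ and $b$,
\[
\norm{e_\tau b-e_sa}^2\ge c\norm{Rb\one_{[0,\tau]}-Ra\one_{[0,s]}}^2\ge c(\tau-s)\norm b^2 .
\]
Hence $1-\chi^2\ge c(\tau-s)/\tau\ge c\Delta$. The case $s>1/2$ follows by reversing time. Altogether there is $\gamma>0$ such that $\chi^2\le e^{-2\gamma\Delta}$ for all $s<\tau$.

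Set $N_s(v)=\{s(1-s)\}^\gamma\norm v^2$. The logarithm of $r(1-r)$ changes by at most $\Delta$ between two dates. So $N_\rho(P_\rho v_0)\le e^{-\gamma\Delta}N_{\rho^0}(v_0)$, where $\Delta$ is computed between $\rho$ and $\rho^0$. This is (a).

Each coordinate of $W$ is a Brownian motion run with a Lipschitz clock. L\'evy's modulus of continuity gives, almost surely as $s(1-s)\to0$,
\[
\norm{P_s\xi}^2\le\frac{C\norm{W(s)-H(s)H(1)^{-1}W(1)}^2}{s(1-s)}=O\Big(\log\frac1{s(1-s)}\Big).
\]
Thus $\cQ(s)\to0$ at both ends, whereas $\cQ(1/2)>0$ almost surely. This is (b).

\emph{Step 4: existence when $\Sigma$ is constant.} Now $\cM$ subtracts the average over $[0,1]$. The space $S_\rho$ consists of the paths $Rf$, where $f$ is an $\RR^q$-valued step function with integral zero and jumps in $\rho$. On paths of this form, with any jump dates, $P_\rho$ averages $f$ over the regimes of $\rho$. Write $|a|_z^2=a'\Sigma_za$, fix $\nu\in(1,2)$, and set
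\[
N_\rho(Rf)=\Big(\int_0^1|f(r)|_z^\nu\,dr\Big)^{2/\nu}.
\]
Let $v_0=Rf_0$. The function $\rho\mapsto N_\rho(P_\rho v_0)$ extends continuously to the closure of $\Lambda$. If all $\delta_j\ne0$, then at every point of the closure other than $\rho^0$ some regime contains a jump of $f_0$ in its interior. The strict form of Jensen's inequality gives (a).

For (b), let $U(r)=\int_0^rf_0+\sigma\Sigma_z^{-1}R'\{W(r)-rW(1)\}$. With $\rho_0=0$ and $\rho_{m+1}=1$,
\[
\cQ(\rho)^{\nu/2}=\sum_{j=0}^m\frac{|U(\rho_{j+1})-U(\rho_j)|_z^\nu}{(\rho_{j+1}-\rho_j)^{\nu-1}} .
\]
By L\'evy's modulus, a regime of length $h$ contributes $O\{h^{1-\nu/2}\log^{\nu/2}(1/h)\}$, uniformly in its position. So $\cQ$ extends continuously to the closure of $\Lambda$. A boundary point has fewer than $m$ distinct dates in $(0,1)$. Since $U$ is almost surely affine on no interval, strict convexity shows that adding a suitable date strictly increases the sum. The maximum over the compact boundary is therefore less than the supremum over $\Lambda$, which is (b).
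\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{B.\arabic{lemma}}

Throughout, Assumption \ref{A:subG} holds and we set $\sigma=1$ by scaling. We use Dudley's inequality in the following form (Vershynin 2018, Theorem 8.1.6). Let $\mathcal G\subset\RR^T$ be bounded, with covering numbers $\mathcal N(\cdot)$. For every $w\ge0$, with probability at least $1-2e^{-w^2}$,
\[
\sup_{f,g\in\mathcal G}|(f-g)'\varepsilon|\le C_*\Big\{\int_0^\infty\sqrt{\log\mathcal N(a)}\,da+w\operatorname{diam}\mathcal G\Big\},
\]
where $C_*$ is an absolute constant. The first lemma is a standard peeling argument in which we keep track of the exponent.

\begin{lemma}\label{lem:peeling}
Let $\cF\subset\RR^T$ and $\cF_r=\{f\in\cF:\norm f\le r\}$. Suppose that, for all $r>0$ and $\epsilon\in(0,1]$, the set $\cF_r$ can be covered by $(C_0/\epsilon)^{n_0}$ balls of radius $\epsilon r$. For $0<\theta_0<\theta<1$, there is $C=C(C_0,n_0,\theta_0,\theta)$ such that
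\[
P\Big[\sup_{f\in\cF}\{2f'\varepsilon-\theta\norm f^2\}>u\Big]\le Ce^{-\theta_0u/2}\qquad\text{for all }u>0 .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/4)$. Split $\cF_r$ into at most $(C_0/\epsilon)^{n_0}$ pieces of diameter at most $2\epsilon r$, and choose one point in each. At a chosen point, $f'\varepsilon>(1-\eta/2)rw$ has probability at most $e^{-(1-\eta)w^2/2}$. By Dudley's inequality, the oscillation on a piece exceeds $Cr+2C_*\epsilon rw$ with probability at most $2e^{-w^2}$. For a small fixed $\epsilon$ and all large $w$, this bound is below $\eta rw/2$. After enlarging the constant, we obtain
\begin{equation}\label{eq:ball}
P\Big(\sup_{f\in\cF_r}f'\varepsilon>rw\Big)\le C_\eta e^{-(1-\eta)w^2/2}\qquad\text{for all }r>0\text{ and }w\ge0 .
\end{equation}

On $\cF_1$, the event in the lemma requires $f'\varepsilon>u/2$, which has probability at most $Ce^{-u/2}$. Let $r_i=(1+\eta)^i$. On the shell $r_{i-1}<\norm f\le r_i$, with $i\ge1$, it requires $f'\varepsilon>r_iw_i$, where $w_i=(u+\theta r_{i-1}^2)/(2r_i)$. We have
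\[
w_i^2\ge\frac{\theta u}{(1+\eta)^2}\qquad\text{and}\qquad w_i^2\ge\frac{\theta^2r_{i-1}^2}{4(1+\eta)^2}.
\]
Write $1-\eta=(1-2\eta)+\eta$ in (\ref{eq:ball}), and use the first bound for the first part and the second bound for the second part. The sum over $i$ is then at most $C\exp[-(1-2\eta)\theta u/\{2(1+\eta)^2\}]$. Taking $\eta$ small completes the proof.
\end{proof}

\begin{lemma}\label{lem:multiscale}
Let $\mu\in\RR^T$, $\theta\in(0,1)$, and $\lambda>2/\theta$. There is $C=C(p,\theta,\lambda)$ such that, for every $u>0$, with probability at least $1-e^{-u}$,
\[
2f'\varepsilon\le\theta\norm f^2+\lambda\log\frac1{h(I)}+C(1+u)
\]
for all vectors $f=(Xb-\mu)\one_I$, where $b\in\RR^p$ and $I$ is an interval with $h(I)>0$. For intervals that contain $1$ or $T$, any $\lambda>0$ suffices.
\end{lemma}

\begin{proof}
Change basis so that $X'X=I_p$, and write $G_I=X_I'X_I\le I_p$. We group the intervals into cells on which $G_I$ is constant up to a factor of four.

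\emph{Step 1: cells.} Say that $I$ has level $n\ge1$ if $2^{-n}<h(I)\le2^{1-n}$. By the arithmetic--geometric mean inequality, such an interval has $p^{-1}\tr G_I>2^{-n}$. The sums $p^{-1}\sum_{s\le t}\norm{x_s}^2$ increase from $0$ to $1$. For $1\le i\le2^n$, let $t_i$ be the first time at which they reach $i2^{-n}$. Every interval of level $n$ contains one of these $2^n$ anchors, and we assign one to it. For intervals that contain $1$ or $T$, we may use these two points as the anchors instead.

Put $\eta=2^{-np}/4$. Since the eigenvalues of $G_I$ are at most one, the smallest is at least $\det G_I$, and so $G_I\ge4\eta I_p$. Split $I$ into the part $I^-$ up to and including its anchor and the part $I^+$ after it. Give the two parts the labels
\[
\big\lfloor\log_2\det(I_p+G_{I^\pm}/\eta)\big\rfloor .
\]
Each label takes at most $Cn$ values. A cell is the set of intervals with a given level, anchor, and pair of labels. There are at most $Cn^22^n$ cells of level $n$, or $Cn^2$ if only two anchors are used.

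Within a cell, the left parts are nested, and so are the right parts. If two nested parts $J\subset\tilde J$ have the same label, then
\[
\eta I_p+G_{\tilde J}\le2(\eta I_p+G_J),
\]
because the eigenvalues of the first matrix relative to $\eta I_p+G_J$ are at least one and have product less than two. Let $I_*$ and $I^*$ be the intersection and the union of the intervals in the cell. Adding the inequalities for the two sides gives $G_{I^*}\le2G_{I_*}+2\eta I_p$. Since $G_{I^*}\ge4\eta I_p$, it follows that $G_{I_*}\ge\eta I_p$, and hence
\begin{equation}\label{eq:cell}
G_{I^*}\le4G_{I_*}.
\end{equation}

\emph{Step 2: entropy of a cell.} Let $\cF$ consist of the vectors $(Xb-\mu)\one_I$ with $I$ in one cell. Let $b_*$ be the coefficient in the regression of $\mu$ on $X$ over $I_*$. Put $g=Xb_*-\mu$ and $a=b-b_*$, so that $f=Xa\one_I+g\one_I$. If $\norm f\le r$, orthogonality on $I_*$ gives $\norm{Xa\one_{I_*}}\le r$. By (\ref{eq:cell}), $\norm{Xa\one_{I^*}}\le2r$, and therefore $\norm{g\one_I}\le3r$.

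The vectors $Xa\one_{I^*}$ of norm at most $2r$ have an $\epsilon r$-net of size $(C/\epsilon)^p$. For a fixed vector $w$, consider the restrictions $w\one_I$ of norm at most $3r$, with $I$ in the cell. The squared distance between two left parts is the difference of their squared norms, which lie in $[0,9r^2]$. The same holds for right parts. These restrictions therefore have an $\epsilon r$-net of size $(C/\epsilon)^4$. Apply this with $w=g$, and with $w$ equal to each point of the first net. After rescaling $\epsilon$, we see that $\cF$ satisfies the condition of Lemma \ref{lem:peeling} with $n_0=p+8$ and an absolute constant $C_0$.

\emph{Step 3: union bound.} Choose $\theta_0<\theta$ with $\lambda\theta_0>2$. At level $n$ we have $\log\{1/h(I)\}\ge(n-1)\log2$. Apply Lemma \ref{lem:peeling} to each cell with the threshold $\lambda(n-1)\log2+C_1(1+u)$. The probability of a violation is at most
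\[
C\sum_{n\ge1}n^2\,2^n\,2^{-(n-1)\lambda\theta_0/2}\,e^{-\theta_0C_1(1+u)/2},
\]
which is at most $e^{-u}$ when $C_1$ is large. With two anchors the factor $2^n$ is absent, and the series converges for all $\lambda,\theta_0>0$.
\end{proof}

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:penalty}}
\begin{proof}
Choose $\lambda\in(0,\lambda_1)$ and $\theta\in(0,1)$, with $\lambda\theta>2$ if $m\ge2$. If $m=1$, every regime contains $1$ or $T$. Let $\mu=EY$, let $\tilde\mu$ be the vector of fitted values at $\tilde k$, and put $f=\tilde\mu-\mu$. By the definition of $\tilde k$,
\[
\norm{\varepsilon-f}^2+\hat\lambda L(\tilde k)\le\SSR(k^0)+\hat\lambda L(k^0)\le\norm\varepsilon^2+\hat\lambda L(k^0).
\]
On each fitted regime, $f$ equals $Xb-\mu$ for some $b$. Summing Lemma \ref{lem:multiscale} over the $m+1$ regimes gives, with probability at least $1-e^{-u}$,
\begin{align*}
\norm f^2+\lambda_1L(\tilde k)&\le2f'\varepsilon+\lambda_2L(k^0)\\
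&\le\theta\norm f^2+\lambda L(\tilde k)+C(m+1)(1+u)+\lambda_2L(k^0).
\end{align*}
The event of Lemma \ref{lem:multiscale} does not depend on $\hat\lambda$. Since $\theta<1$, $\lambda<\lambda_1$, and $D(\tilde k)\le\norm f$, the theorem follows.
\end{proof}

\bigskip\noindent\textbf{Proof of Corollary \ref{cor:penalty}}
\begin{proof}
By Assumption \ref{A:design}(i), $L([\rho T])$ converges to a finite continuous limit, uniformly on each $\Lambda_\alpha$. Theorem \ref{thm:penalty} therefore gives $L(\tilde k)=O_p(1)$ and $D(\tilde k)=O_p(1)$ along every sequence of break sizes.

(i) Each fitted regime $I$ has $h(I)\ge e^{-L(\tilde k)}$. On the other hand, uniformly over intervals,
\[
h(I)\le p^{-1}\tr\{(X'X)^{-1}X_I'X_I\}\le C|I|/T+o(1).
\]
Together these bounds give tightness.

(ii) For small $\epsilon>0$ and $n=[\epsilon T]$, Assumption \ref{A:design}(i) shows that the right side of (\ref{eq:calendar}) is at least $c_\epsilon T\norm{\delta_j}^2$ for large $T$. This diverges, so with probability tending to one each true date has a fitted date within $\epsilon T$. There are $m$ dates of each kind, and hence $\tilde k/T\to_p\rho^0$.

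Let $\check k$ minimize $\SSR$ over $\Lambda_\alpha$, and let $f$ be its vector of fitted values minus $\mu$. Then $\norm f^2\le2f'\varepsilon$. Since $L$ is bounded on $\Lambda_\alpha$, Lemma \ref{lem:multiscale} gives $D(\check k)\le\norm f=O_p(1)$. As before, $\check k/T\to_p\rho^0$. With probability tending to one, $\tilde k/T\in\Lambda_\alpha$, and then
\[
0\le\SSR(\tilde k)-\SSR(\check k)\le\hat\lambda\{L(\check k)-L(\tilde k)\}=o_p(1).\qedhere
\]
\end{proof}

\end{document}
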